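\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{center}
\textbf{Optimal Losses in Gaussian Moment Comparison for Symmetric Norms}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let \(X,Y\in\R^k\) be centered Gaussian vectors with \(\E[(X_i\pm X_j)^2]\le\E[(Y_i\pm Y_j)^2]\) for all \(i,j\) and both signs. The moments of order \(m\ge1\) of their maximum norms are then ordered. This work determines how far that comparison extends to other symmetric norms. Up to scaling, it holds for all \(m\ge 1\) for just one other, the sum of the two largest absolute values. For each fixed \(m\ge1\) and every symmetric norm, the best constant is of order \(\sqrt{\log(1+s)},\) where \(s\) is a deterministic parameter counting separated scales. For the \(\ell_p\) norms its limit as \(k\to\infty\) is found exactly, and this limit is unbounded in \(p.\) Over all symmetric norms on \(\R^k,\) the worst constant is \(\sqrt{\pi\log\log k}+o(1).\)
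\end{abstract}

\section{Introduction}

Comparison inequalities bound a statistic of one Gaussian vector by the same statistic of another, using only information about pairs of coordinates. For centered Gaussian vectors \(X,Y\in\R^k\) with covariance matrices \(\Sigma^X,\Sigma^Y,\) write \(X\preceq Y\) if \(\Delta=\Sigma^Y-\Sigma^X\) satisfies
\begin{equation}\label{cond}
2|\Delta_{ij}|\le\Delta_{ii}+\Delta_{jj}\qquad(1\le i,j\le k).
\end{equation}
For \(x\in\R^k,\) let \(x^*\) be the nonincreasing rearrangement of \((|x_i|)_{i\le k},\) let \(S_r(x)=x_1^*+\dots+x_r^*,\) and let \(|x|_p\) be the \(\ell_p\) norm. Two known extensions of the Sudakov-Fernique inequality read as follows.
\vspace{0.2cm}

If \(X\preceq Y,\) then for all \(m\ge1,\)
\begin{equation}\label{max}\tag{Max}
\E[|X|_\infty^m]\le\E[|Y|_\infty^m].
\end{equation}

If \(X\preceq Y,\) then for all \(1\le r\le k,\)
\begin{equation}\label{gor}\tag{Gor}
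\E[S_r(X)]\le\E[S_r(Y)].
\end{equation}
The first is theorem \(1\) in Diaconu~\cite{diaconu}; it also follows from inequality \((13)\) in Vitale~\cite{vitale}, applied to \((X,-X)\) and \((Y,-Y).\) The second comes from applying Gordon's comparison for sums of largest coordinates~\cite{gordon} to the same pair.

The proof in \cite{diaconu} replaces the maximum by a smoothed \(\ell_p\) norm and obtains (\ref{max}) for it up to an error \(C(m,X,Y)/p.\) This raises the question of whether the error can be removed, or at least made independent of the dimension, and more generally of which norms can be compared under (\ref{cond}). Put \(\|\xi\|_m=(\E[|\xi|^m])^{1/m},\) and for a norm \(N\) on \(\R^k\) let
\[K_m(N)=\sup_{X\preceq Y,\ Y\ne0}\frac{\|N(X)\|_m}{\|N(Y)\|_m}.\]
Thus (\ref{max}) says \(K_m(\ell_\infty^k)=1.\) A norm is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. For such norms, ordered variances alone give \(K_1(N)\le C\sqrt{\log(2k)},\) and Maurey's inequality (theorem 1.d.6 in \cite{lt}) gives a dimension-free bound under \(q\)-concavity with \(q<\infty.\) Neither bound captures (\ref{max}). When \(Y\) has independent coordinates, Orlicz norms were treated by Gordon, Litvak, Sch\"utt and Werner~\cite{glsw}. Recent comparisons for soft maxima are in Gu\'edon and Souli~\cite{gs}. These are all upper bounds, and lower bounds on \(K_m(N)\) do not appear to have been studied.

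The examples in this work come from one observation: condition (\ref{cond}) says almost nothing about correlations between coordinates of very different sizes. For \(\lambda>1,\) call nonzero vectors \(x^1,\dots,x^n\in[0,\infty)^k\) \emph{\(\lambda\)-separated} if their supports are disjoint and any two positive entries \(a\ge b\) taken from different vectors satisfy \(a\ge\lambda b.\)

\begin{lemma}[Separated Scales]\label{scales}
Suppose \(x^1,\dots,x^n\) are \(\lambda\)-separated, and \(G,H\in\R^n\) are centered Gaussian vectors whose coordinates have variance \(1.\) Then
\[\frac{\lambda-1}{\lambda+1}\sum_{j\le n}G_jx^j\ \preceq\ \sum_{j\le n}H_jx^j.\]
\end{lemma}

The main result states that, up to constants, this is the only obstruction for any symmetric norm. Let \(s(N)\ge1\) be the largest \(n\) for which there exist \(3\)-separated vectors with
\begin{equation}\label{sdef}
N(x^1+\dots+x^n)\le2\min_{j\le n}N(x^j).
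\end{equation}
For instance, \(s(\ell_\infty^k)=1.\) Below, \(c,C>0\) denote absolute constants, and \(\asymp\) means equality up to such constants.

\begin{theorem}\label{main}
For every symmetric norm \(N\) on \(\R^k\) and every \(m\ge1,\)
\[c\sqrt{\frac{\log(1+s(N))}{m}}\le K_m(N)\le C\sqrt{m+\log(1+s(N))}.\]
In particular, \(K_1(N)\asymp\sqrt{\log(1+s(N))}.\)
\end{theorem}

The largest possible loss in a given dimension can be found up to a vanishing additive error.

\begin{theorem}\label{lil}
As \(k\to\infty,\) uniformly in \(1\le m\le\log\log k,\)
\[\sup_N K_m(N)=\sqrt{\pi\log\log k}+O\Big(\frac{\log\log\log k}{\sqrt{\log\log k}}\Big),\]
where the supremum is over all symmetric norms on \(\R^k.\)
\end{theorem}

At the other extreme, the symmetric norms with no loss can be listed.

\begin{theorem}\label{rigid}
Let \(N\) be a symmetric norm on \(\R^k,\) \(k\ge2.\)

\((a)\) \(K_1(N)=1\) if and only if \(N(x)=\sum_{i\le k}w_ix_i^*\) for some \(w_1\ge\dots\ge w_k\ge0.\)

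\((b)\) If \(K_1(N)=K_m(N)=1\) for some \(m>1,\) then \(N\) is a multiple of \(x_1^*\) or of \(x_1^*+x_2^*.\) Both of these norms have \(K_m=1\) for all \(m\ge1.\)
\end{theorem}

A few words on the upper bound in Theorem~\ref{main} may be helpful. Inequality (\ref{gor}) controls \(N(\E[X^*]),\) so the task is to bound \(\E[N(X)]\) by that quantity. For independent coordinates this costs only a constant, by theorem \(5.1\) in Ibrahimpur and Swamy~\cite{is}. For dependent Gaussian coordinates, each scale of \(\E[X^*]\) carries its own subgaussian fluctuation, and \(s(N)\) measures how many of these fluctuations the norm can detect separately.

Section~\ref{sec2} begins with Lemma~\ref{scales} and the consequences for \(\ell_p\) norms. Subsections~\ref{pf1}, \ref{pf2} and \ref{pf3} prove the three theorems, and subsection~\ref{aux} contains three lemmas used along the way.

\section{Comparison Constants via Separated Scales}\label{sec2}

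Let \(R=\{e_i:i\le k\}\cup\{e_i\pm e_j:i<j\le k\}.\) Expanding the squares shows that (\ref{cond}) is equivalent to
\begin{equation}\label{roots}
\E[\langle\alpha,X\rangle^2]\le\E[\langle\alpha,Y\rangle^2]\qquad(\alpha\in R).
\end{equation}
The connected components of the complement of \(\bigcup_{\alpha\in R}\alpha^\perp\) are called \emph{chambers}. They are the images of \(\{x_1>\dots>x_k>0\}\) under signed permutations. Throughout, \(g,g_1,g_2,\dots\) are independent standard normal variables and \(\gamma_m=\|g\|_m,\) so that \(\gamma_1=\sqrt{2/\pi}.\)

Two standard facts are used repeatedly. First, a \(\sigma\)-Lipschitz function \(W\) of a standard Gaussian vector satisfies
\begin{equation}\label{conc}
\|W-\E[W]\|_t\le C\sigma\sqrt t\qquad(t\ge1).
\end{equation}
Second, by Ky Fan's dominance principle (chapter IV in Bhatia~\cite{bhatia}), every symmetric norm satisfies
\begin{equation}\label{fan}
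S_r(x)\le S_r(y)\ \text{ for all }r\le k\quad\Longrightarrow\quad N(x)\le N(y).
\end{equation}
In particular, \(N\) is monotone in the absolute values of the coordinates. Since \(S_r(\E[X^*])=\E[S_r(X)],\) combining (\ref{gor}), (\ref{fan}) and Jensen's inequality gives
\begin{equation}\label{profile}
N(\E[X^*])\le N(\E[Y^*])\le\E[N(Y)]\qquad(X\preceq Y).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{scales}]
Let \(\theta=(\lambda-1)/(\lambda+1).\) The variances of single coordinates are ordered because \(\theta<1.\) Take two coordinates at which \(\sum_jx^j\) has entries \(a\ge b.\) If they lie in the same support or \(b=0,\) the standard deviations to be compared in (\ref{roots}) are \(\theta(a\pm b)\) and \(a\pm b.\) Otherwise they lie in the supports of some \(x^j,x^l\) with \(j\ne l.\) Then \(a\ge\lambda b,\) so
\[\theta\|aG_j\pm bG_l\|_2\le\theta(a+b)\le a-b\le\|aH_j\pm bH_l\|_2.\qedhere\]
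\end{proof}

The question about \(\ell_p\) norms has the following answer.

\begin{corollary}
For all \(k\ge1\) and \(m,p\in[1,\infty),\)
\[K_1(\ell_p^k)\asymp\sqrt{\min\Big\{p,\ \log\Big(2+\frac{\log k}{p}\Big)\Big\}},\qquad
\lim_{k\to\infty}K_m(\ell_p^k)=\max\Big\{\frac{\gamma_p}{\gamma_m},\frac{\gamma_m}{\gamma_p}\Big\}.\]
\end{corollary}

\begin{proof}
Suppose \(x^1,\dots,x^n\) are \(3\)-separated, satisfy (\ref{sdef}), and have \(|\sum_jx^j|_p=1.\) Since \(\sum_j|x^j|_p^p=1,\) it follows that \(n\le2^p.\) The numbers \(|x^j|_\infty\) lie in \([k^{-1/p}/2,1]\) and differ by factors of at least \(3,\) so also \(n\le2+(\log k)/p.\)

Conversely, for an integer \(d\ge2,\) let \(x^j\) have \(d^{j-1}\) entries equal to \(d^{-(j-1)/p},\) on disjoint supports. Then \(x^1,\dots,x^n\) are \(d^{1/p}\)-separated, fit in any dimension \(k\ge d^n,\) and satisfy
\begin{equation}\label{iso}
\Big|\sum_{j\le n}z_jx^j\Big|_p=|z|_p\qquad(z\in\R^n).
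\end{equation}
The choice \(d=\lceil3^p\rceil\le4^p\) yields \(s(\ell_p^k)\ge\lfloor\min\{2^p,(\log k)/(p\log4)\}\rfloor.\) As \(s(\ell_p^k)\ge1,\) the first claim follows from Theorem~\ref{main}.

For the second, let \(\sigma^Z\) be the vector of standard deviations of a centered Gaussian vector \(Z.\) Jensen's and Minkowski's inequalities give
\[\gamma_{\min(m,p)}|\sigma^Z|_p\le\big\||Z|_p\big\|_m\le\gamma_{\max(m,p)}|\sigma^Z|_p,\]
and \(\sigma^X\le\sigma^Y\) then proves the upper bound in every dimension. For the lower bound, apply Lemma~\ref{scales} and (\ref{iso}) with \(G,H\) equal to \((g_1,\dots,g_n)\) and \((g,\dots,g),\) in either order. By the law of large numbers, \(n^{-1/p}|(g_1,\dots,g_n)|_p\to\gamma_p\) in \(L^m,\) while \(n^{-1/p}|(g,\dots,g)|_p=|g|.\) It remains to let \(n,d\to\infty.\)
\end{proof}

\begin{remark}
For fixed \(m\ge1,\) the corollary and (\ref{max}) give
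\[\lim_{p\to\infty}\lim_{k\to\infty}K_m(\ell_p^k)=\infty,\qquad\lim_{k\to\infty}\lim_{p\to\infty}K_m(\ell_p^k)=1.\]
Hence the relative error in the \(\ell_p\) step of \cite{diaconu} cannot be made small uniformly in the dimension. Moreover, the upper bound on the limit used only \(\sigma^X\le\sigma^Y.\) For finite \(p,\) the off-diagonal part of (\ref{cond}) therefore does not improve the dimension-free constant at all.
\end{remark}

\subsection{Proof of Theorem~\ref{main}}\label{pf1}

\subsection*{Part I}

For the lower bound, take \(n=s(N)\) vectors that are \(3\)-separated and satisfy (\ref{sdef}), and let \(x\) be their sum. By Lemma~\ref{scales},
\[X:=\frac12\sum_{j\le n}g_jx^j\ \preceq\ Y:=gx.\]
Monotonicity of \(N\) gives
\[N(X)\ge\frac12\max_{j\le n}\big(|g_j|N(x^j)\big)\ge\frac{N(x)}4\max_{j\le n}|g_j|,\]
whereas \(\|N(Y)\|_m=\gamma_mN(x).\) The claim follows from \(\E[\max_{j\le n}|g_j|]\ge c\sqrt{\log(1+n)}\) and \(\gamma_m\le C\sqrt m.\)

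\subsection*{Part II}

For the upper bound, let \(X\preceq Y\) with \(X\ne0.\) Put \(a=\E[X^*]\) and \(b_i=a_{\lceil i/5\rceil}\) for \(i\le k.\) Splitting the coordinates of \(b\) by their residues modulo \(5\) shows that \(N(b)\le5N(a).\)

Round each positive entry of \(b\) up to an integer power of \(3.\) Write the resulting vector as \(x=\sum_jx^j\) with \(x^j=h_j\chi_{B_j},\) where the \(h_j\) are its distinct positive values and the \(B_j\) are the corresponding level sets. The vectors \(x^j\) are \(3\)-separated, and \(N(x)\le15N(a).\)

Let \(\xi_j=X^*_{\min B_j}/h_j.\) By Lemma~\ref{order}, \(\|\xi_j\|_t\le C\sqrt t\) for all \(t\ge1.\) Since \(X^*\) is nonincreasing, and \(X_i^*=0\) almost surely when \(b_i=0,\) the inequality \(X^*\le\sum_j\xi_jx^j\) holds coordinatewise almost surely. Lemma~\ref{factor} with \(t=\max\{m,4\log_2(1+s(N))\},\) followed by (\ref{profile}), now gives
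\[\|N(X)\|_m\le\Big\|N\Big(\sum_j\xi_jx^j\Big)\Big\|_t\le C\sqrt t\,N(a)\le C\sqrt t\,\E[N(Y)].\]
As \(\E[N(Y)]\le\|N(Y)\|_m,\) the proof is complete. \qed

\subsection{Proof of Theorem~\ref{lil}}\label{pf2}

Write \(\ell=\log\log k,\) assume \(k\) is large, and let \(1\le m\le\ell.\) All implied constants in this subsection are absolute.

\subsection*{Part I}

The lower bound uses a symmetric norm that acts on separated scales as a maximum of averages. Set
\[\lambda=\lceil\ell\rceil,\qquad L=\lambda^3,\qquad n=\Big\lfloor\frac{\log(k/2)}{(L+1)\log\lambda}\Big\rfloor,\]
so that \(n\le e^\ell\) and \(\log n=\ell-O(\log\ell).\) For \(1\le u\le n,\) let \(I_u=\{(u-1)L+1,\dots,uL\}.\) For \(j\in I_u,\) let \(x^j\) have \(\lambda^{j+u}\) entries equal to \(\lambda^{-j},\) all supports being disjoint. The total size \(r_u\) of the supports of \(x^1,\dots,x^{uL}\) satisfies
\[r_u\le2\lambda^{uL+u}\le k,\]
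so these vectors fit in \(\R^k.\) They are \(\lambda\)-separated, and \(|x^j|_1=\lambda^u\) for \(j\in I_u.\) Define
\[N(x)=\max_{u\le n}\frac{S_{r_u}(x)}{L\lambda^u}\quad(x\in\R^k),\qquad A(z)=\max_{u\le n}\frac1L\sum_{j\in I_u}|z_j|\quad(z\in\R^{nL}).\]
Then \(N\) is a symmetric norm, and
\begin{equation}\label{embed}
A(z)\le N\Big(\sum_jz_jx^j\Big)\le\Big(1+\frac4\lambda\Big)A(z).
\end{equation}
The left inequality holds because the supports indexed by \(I_u\) contain at most \(r_u\) coordinates. For the right one, note that \(|z_j|\le LA(z),\) so every entry coming from an index \(j>uL\) has absolute value at most \(\lambda^{-uL-1}LA(z).\) Therefore
\[S_{r_u}\Big(\sum_jz_jx^j\Big)\le LA(z)\sum_{v\le u}\lambda^v+r_u\lambda^{-uL-1}LA(z)\le L\lambda^uA(z)\Big(\frac{\lambda}{\lambda-1}+\frac2\lambda\Big),\]
which proves (\ref{embed}).

Apply Lemma~\ref{scales} with \(G_j=g_u\) for \(j\in I_u,\) and with \(H\) a standard Gaussian vector in \(\R^{nL}.\) Together with (\ref{embed}), it gives
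\[K_m(N)\ge(1-O(1/\ell))\frac{\E[A(G)]}{\|A(H)\|_\ell}.\]
The classical estimate for the maximum of independent normal variables shows
\[\E[A(G)]=\E[\max_{u\le n}|g_u|]\ge\sqrt{2\log n}-O\Big(\frac{\log\log n}{\sqrt{\log n}}\Big)=\sqrt{2\ell}-O\Big(\frac{\log\ell}{\sqrt\ell}\Big).\]
Each of the \(n\) averages in \(A(H)\) has mean \(\gamma_1\) and is an \(L^{-1/2}\)-Lipschitz function of \(H.\) By (\ref{conc}),
\[\|A(H)\|_\ell\le\gamma_1+Cn^{1/\ell}\sqrt{\ell/L}=\gamma_1+O(1/\ell).\]
Since \(\sqrt{2\ell}/\gamma_1=\sqrt{\pi\ell},\) the lower bound follows.

\subsection*{Part II}

The upper bound uses the sharp moment comparison of Lata\l a and Oleszkiewicz~\cite{lo}: for every norm \(M,\) centered Gaussian vector \(Z,\) and \(t\ge1,\)
\begin{equation}\label{LO}
\|M(Z)\|_t\le\frac{\gamma_t}{\gamma_1}\E[M(Z)].
\end{equation}
Let \(N\) be any symmetric norm on \(\R^k,\) let \(X\preceq Y\) with \(X\ne0,\) and set
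\[D=\{\lceil(1+1/\ell)^j\rceil:j=0,1,\dots\}\cap[1,k],\qquad\rho=\max_{d\in D}\frac{S_d(X)}{\E[S_d(X)]}.\]
Then \(|D|\le3\ell\log k,\) and each \(r\le k\) has some \(d\in D\) with \(d\le r\le(1+1/\ell)d.\) For this \(d,\)
\[S_r(X)\le\frac rdS_d(X)\le(1+1/\ell)\rho\,\E[S_d(X)]\le(1+1/\ell)\rho\,S_r(\E[X^*]).\]
By (\ref{fan}) and (\ref{profile}), \(N(X)\le(1+1/\ell)\rho\,\E[N(Y)].\)

Take \(t=2\log(3\ell\log k)=2\ell+O(\log\ell),\) which exceeds \(m.\) Stirling's formula gives \(\gamma_t=\sqrt{t/e}\,(1+O(1/t)).\) Applying (\ref{LO}) to the norms \(S_d\) yields
\[\|\rho\|_m\le\|\rho\|_t\le|D|^{1/t}\frac{\gamma_t}{\gamma_1}\le\sqrt e\,\frac{\gamma_t}{\gamma_1}=\sqrt{\pi\ell}+O\Big(\frac{\log\ell}{\sqrt\ell}\Big),\]
and the upper bound follows. \qed

\subsection{Proof of Theorem~\ref{rigid}}\label{pf3}

The norms in \((a)\) are nonnegative combinations of \(S_1,\dots,S_k,\) and those in \((b)\) are multiples of \(S_1\) or \(S_2.\) Both sufficiency claims thus follow from Lemma~\ref{hessian}, and only necessity remains.

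\subsection*{Part I}

Assume \(K_1(N)=1.\) The first step is to show that \(N\) is affine on each chamber. Otherwise some chamber contains a segment \(\{v_0+th:0\le t\le1\}\) on which the convex function \(\varphi(t)=N(v_0+th)\) is not affine. For small \(\eta>0,\) the function
\[\varphi(t)-(1-t)\varphi(0)-t\varphi(1)+\eta t(1-t)\]
then attains a negative minimum over \([0,1]\) at some \(t_0\in(0,1).\) Put \(v=v_0+t_0h\) and
\[\psi(t)=\frac{N(v+th)+N(v-th)}2-N(v).\]
Convexity gives \(\psi\ge0\) on \(\R.\) Minimality of \(t_0\) gives \(\psi(t)\ge\eta t^2\) for \(|t|\le\delta:=\min(t_0,1-t_0).\)

Because \(v\) lies in a chamber, \(B=\max_{\alpha\in R}\langle\alpha,h\rangle^2/\langle\alpha,v\rangle^2\) is finite. By (\ref{roots}), for every \(\epsilon>0,\)
\[X:=gv+\epsilon g_1h\ \preceq\ Y:=\sqrt{1+B\epsilon^2}\,gv.\]
As \(\epsilon\to0,\) \(\E[N(Y)]-\gamma_1N(v)=O(\epsilon^2).\) On the other hand, the symmetry of \(g_1\) gives
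\[\E[N(X)]-\gamma_1N(v)=\E[|g|\psi(\epsilon g_1/g)]\ge\eta\epsilon^2\,\E[g_1^2\chi_{|g_1|\le1}]\cdot\E[|g|^{-1}\chi_{|g|\ge\epsilon/\delta}].\]
The last expectation tends to infinity, so \(\E[N(X)]>\E[N(Y)]\) for small \(\epsilon,\) a contradiction.

By homogeneity \(N\) is linear on each chamber, and by symmetry and continuity \(N(x)=\langle w,x^*\rangle\) for some \(w\in\R^k.\) From now on let \(v=(k,k-1,\dots,1).\) Since \(w=\nabla N(v),\) convexity gives \(\langle w,y-v\rangle\le N(y)-N(v)=0\) for every signed permutation \(y\) of \(v.\) Transpositions and sign changes yield \(w_1\ge\dots\ge w_k\ge0,\) which proves \((a).\)

\subsection*{Part II}

Assume in addition that \(K_m(N)=1\) for some \(m>1.\) Define \(\Delta\) by
\[\Delta_{22}=2,\qquad\Delta_{2j}=\Delta_{j2}=-1\quad(j\ne2),\]
with all other entries zero. It satisfies (\ref{cond}), and \(kI+\Delta\) is positive definite by diagonal dominance. Let \(U,V\) be centered Gaussian vectors, independent of \(g,\) with covariances \(kI\) and \(kI+\Delta.\) For every \(T>0,\)
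\[X:=Tgv+U\ \preceq\ Y:=Tgv+V.\]
In this part, implied constants may depend on \(N\) and \(m.\) If \(T|g|>2|U|_\infty,\) then \(X/(Tg)\) lies in the chamber of \(v,\) so \(N(X)=|\langle w,X\rangle|.\) Given \(U,\) the complementary event has probability at most \(2|U|_\infty/T,\) and on it both quantities are \(O(|U|_\infty).\) The same reasoning applies to \(Y.\) With \(Q=T^2N(v)^2+k|w|_2^2,\) it follows that
\[\E[N(X)^m]=\gamma_m^mQ^{m/2}+O(1/T),\qquad\E[N(Y)^m]=\gamma_m^m(Q+\langle w,\Delta w\rangle)^{m/2}+O(1/T).\]
Since \(m-2>-1,\)
\[0\le\lim_{T\to\infty}\frac{\E[N(Y)^m]-\E[N(X)^m]}{T^{m-2}}=\frac m2\gamma_m^mN(v)^{m-2}\langle w,\Delta w\rangle.\]
Now \(\langle w,\Delta w\rangle=2w_2(w_2-\sum_{j\ne2}w_j),\) and \(w\) is nonnegative and nonincreasing. Hence either \(w_2=0,\) or \(w_1=w_2\) and all other weights vanish. This proves \((b).\) \qed

\subsection{Auxiliary Lemmas}\label{aux}

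The first lemma includes (\ref{max}) and (\ref{gor}), and adds the higher moments of \(S_2.\) Its proof by distributional second derivatives follows the method of Gordon~\cite{gordon}.

\begin{lemma}\label{hessian}
Let \(f=S_r^m\) with \(r\le k,\) where either \(m=1,\) or \(m>1\) and \(r\le2.\) If \(X\preceq Y,\) then \(\E[f(X)]\le\E[f(Y)].\)
\end{lemma}

\begin{proof}
On each chamber \(f(x)=\langle w,x\rangle^m,\) where \(w\) is a signed sum of \(r\) distinct basis vectors. The Hessian there vanishes if \(m=1.\) If \(m>1\) and \(r\le2,\) it is a nonnegative, locally integrable multiple of \(ww^{\mathsf T},\) and \(w\in\pm R.\) Across a wall contained in \(\alpha^\perp,\) the jump of \(\nabla f\) is parallel to \(\alpha\) because \(f\) is continuous, and it points in the direction of crossing because \(f\) is convex. Integrating by parts on each chamber therefore gives, in the sense of distributions,
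\[\nabla^2f=\sum_{\alpha\in R}\alpha\alpha^{\mathsf T}\mu_\alpha\]
with nonnegative, locally finite measures \(\mu_\alpha.\)

Let \(f_\epsilon\) be the convolution of \(f\) with a smooth probability density supported in the ball of radius \(\epsilon\) about \(0.\) Then \(f_\epsilon\) and its derivatives have polynomial growth, and \(\nabla^2f_\epsilon=\sum_\alpha c_\alpha\alpha\alpha^{\mathsf T}\) for some functions \(c_\alpha\ge0.\) Take \(X,Y\) independent and \(Z(u)=\sqrt uX+\sqrt{1-u}\,Y.\) Gaussian interpolation (lemma \(7.2.7\) in Vershynin~\cite{vershynin}) and (\ref{roots}) give
\[\frac d{du}\E[f_\epsilon(Z(u))]=\frac12\sum_{\alpha\in R}\langle\alpha,(\Sigma^X-\Sigma^Y)\alpha\rangle\,\E[c_\alpha(Z(u))]\le0.\]
Thus \(\E[f_\epsilon(X)]\le\E[f_\epsilon(Y)],\) and dominated convergence as \(\epsilon\to0\) finishes the proof.
\end{proof}

The second lemma bounds the moments of an order statistic by the mean of an earlier one. The counting step by Markov's inequality is of the kind used for dependent coordinates by Litvak and Tikhomirov~\cite{litvak}.

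\begin{lemma}\label{order}
Let \(X\in\R^k\) be a centered Gaussian vector and \(a=\E[X^*].\) Then \(\|X_i^*\|_t\le C\sqrt t\,a_{\lceil i/5\rceil}\) for all \(i\le k\) and \(t\ge1.\)
\end{lemma}

\begin{proof}
Order the coordinates so that their standard deviations satisfy \(\sigma_1\ge\dots\ge\sigma_k,\) and realize \(X\) as a linear image of a standard Gaussian vector. For \(i\le5\) the claim follows from (\ref{conc}), because \(X_i^*\le X_1^*,\) the latter is \(\sigma_1\)-Lipschitz, and \(\gamma_1\sigma_1\le a_1.\)

Let \(i\ge6\) and \(r=\lceil i/5\rceil,\) so that \(3r\le i.\) If \(\sigma_{2r}=0,\) then \(X_i^*=0\) almost surely. Otherwise each of \(|X_1|,\dots,|X_{2r}|\) is below \(\sigma_{2r}/4\) with probability at most \(1/4.\) By Markov's inequality, with probability at least \(1/2\) fewer than \(r\) of them are below this level, in which case \(X_r^*\ge\sigma_{2r}/4.\) Hence \(\sigma_{2r}\le8a_r.\)

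Let \(W\) be the \(r\)-th largest of \(|X_{2r+1}|,\dots,|X_k|.\) It is \(\sigma_{2r}\)-Lipschitz, and \(X_i^*\le X_{3r}^*\le W\le X_r^*.\) By (\ref{conc}),
\[\|X_i^*\|_t\le\E[W]+C\sigma_{2r}\sqrt t\le(1+8C\sqrt t)a_r.\qedhere\]
\end{proof}

The last lemma is where \(s(N)\) enters. It adapts two ideas from Banach space theory to separated vectors: the iteration that gives lower \(q\)-estimates in lattices (section 1.f in \cite{lt}), and the construction of the measure in Pisier's factorization theorem~\cite{pisier}.

\begin{lemma}\label{factor}
Let \(N\) be a symmetric norm, let \(x^1,\dots,x^J\) be \(3\)-separated, and let \(\xi_1,\dots,\xi_J\) be nonnegative random variables with any joint law. Then for \(t\ge4\log_2(1+s(N)),\)
\[\Big\|N\Big(\sum_{j\le J}\xi_jx^j\Big)\Big\|_t\le8N\Big(\sum_{j\le J}x^j\Big)\max_{j\le J}\|\xi_j\|_t.\]
\end{lemma}

\begin{proof}
For \(A\subset\{1,\dots,J\},\) write \(x^A=\sum_{j\in A}x^j\) and \(F(A)=N(x^A).\) The function \(F\) is monotone, and after scaling its largest value is \(1.\) Put \(n=1+s(N)\) and \(q=2\log_2n\ge2.\)

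If \(A_1,\dots,A_n\) are disjoint and nonempty, then \(x^{A_1},\dots,x^{A_n}\) are again \(3\)-separated. Since \(n>s(N),\) some \(A_l\) has \(F(A_l)<F(A_1\cup\dots\cup A_n)/2.\) Given \(n^h\) disjoint nonempty sets, split them into \(n\) equal groups, apply this to the unions of the groups, and repeat inside the selected group. After \(h\) steps one of the sets is found to have \(F\le2^{-h}.\) Consequently, any partition \((A_l)\) of \(\{1,\dots,J\},\) listed by decreasing values of \(F,\) satisfies
\[F(A_l)\le2^{-\lfloor\log_nl\rfloor}\le2l^{-2/q},\qquad V:=\sum_lF(A_l)^q\le2^{q+1}.\]

Fix a partition maximizing \(V.\) For each \(l,\) choose \(y^l\in[0,\infty)^k\) of dual norm \(1\) with \(\langle y^l,x^{A_l}\rangle=F(A_l),\) and define
\[\nu_l(A)=\langle y^l,x^{A\cap A_l}\rangle,\qquad\mu=\frac1V\sum_lF(A_l)^{q-1}\nu_l.\]
Then \(\mu\) is a probability measure on \(\{1,\dots,J\},\) and \(F(A_l\setminus A)\ge F(A_l)-\nu_l(A)\ge0\) for every \(A.\) The set \(A\) and the sets \(A_l\setminus A\) form another partition once empty sets are discarded. Maximality thus gives
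\[F(A)^q\le\sum_l\big(F(A_l)^q-F(A_l\setminus A)^q\big)\le q\sum_lF(A_l)^{q-1}\nu_l(A)=qV\mu(A).\]
Since \((qV)^{1/q}\le2(2q)^{1/q}\le4,\) this shows \(F(A)\le4\mu(A)^{1/q}.\)

Finally, let \(\Xi=(\sum_j\mu(\{j\})\xi_j^{2q})^{1/(2q)}.\) The triangle inequality and Markov's inequality for \(\mu\) yield
\[N\Big(\sum_j\xi_jx^j\Big)\le\int_0^\infty F(\{j:\xi_j>u\})\,du\le4\int_0^\infty\min\{1,\Xi^2/u^2\}\,du=8\Xi.\]
As \(t\ge2q,\) Jensen's inequality gives \(\E[\Xi^t]\le\sum_j\mu(\{j\})\E[\xi_j^t]\le\max_j\E[\xi_j^t],\) and the lemma follows.
\end{proof}

\end{document}
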